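# Short Proofs of Self-Organization and Convergence for the One-Dimensional Kohonen Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give elementary, self-contained proofs of Sadeghi's two theorems on the one-dimensional Kohonen algorithm with $N$ neurons. Suppose the stimuli have support $[0,1]$, the learning rates have infinite sum, and the non-increasing neighborhood function drops between distances $j$ and $j+1$, where $N\ge 2j+1$. If $j\ge1$ or $N\le2$, the probability of being ordered at a suitable fixed time is uniformly positive over all initial weights. An example shows that the restriction on $j$ is necessary. For any $j\ge0$, ordered weights converge almost surely if, in addition, the stimuli distribution has no atoms, the rates are square summable and the mean equation has a unique equilibrium with that ordering. No density is required.

## 1. Introduction

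Let $I=\{1,\dots,N\}$ be the set of neurons. Given $1=\gamma_0\ge\gamma_1\ge\dots\ge0$, the neighborhood function is $f(w,i)=\gamma_{|w-i|}$. In the $2k$-neighbor setting $\gamma_l=0$ for $l>k$, but we shall not need this. The stimuli $v_0,v_1,\dots$ are independent with common law $P$ on $[0,1]$, and the learning rates $\varepsilon_n\in(0,1)$ are deterministic. From $X^0\in[0,1]^N$ the weights evolve by
$$X_i^{n+1}=X_i^n+\varepsilon_nf(w_n,i)\,(v_n-X_i^n),\qquad i\in I,\tag{1}$$
where the *winner* $w_n$ is a neuron whose weight is nearest to $v_n$. The hypothesis on the neighborhood function is
$$\gamma_{j+1}<\gamma_j\quad\text{and}\quad N\ge2j+1.\tag{$H_j$}$$

Sadeghi [11] states one theorem for each phase of the algorithm.

**1. Self-organization.** The classical method is to construct an ordering sequence of stimuli and then perturb it [3, 4, 5, 6]. To obtain a bound uniform in $X^0$, Sadeghi [10, 11] shows that the ordering probability is lower semicontinuous on the whole cube, including the points where weights coincide. This must then be combined with positivity at every point.

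**2. Convergence.** After earlier work such as [4, 7], Sadeghi [9] observed that the mean differential equation is cooperative. The proofs in [2, 9, 11] apply Hirsch's theory of cooperative irreducible systems and return to the algorithm through the Kushner–Clark theorem.

In Section 2 we use the symmetry of $f$ to pull all weights apart in $N$ steps, which makes the semicontinuity analysis at ties unnecessary. We then order them by a sweep along the chain and an induction on $N$. In Section 3 we compare the upper and lower limits of $X^n$ directly with equilibria, without using flows, derivatives or irreducibility. The only substantial result quoted is the convergence of $L^2$-bounded martingales.

Several ideas are borrowed. The tie-breaking rule and the use of cooperativity are Sadeghi's. Sorting weights through their different rates of contraction towards a repeated stimulus appears in Flanagan [6]. Lemma 4(iii) adapts Tarski's fixed point argument [12]. Lemma 5 is a discrete form of the fluctuation method [8], and is also close in spirit to the relaxed limits of [1].

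## 2. Self-Organization

### 2.1. The Winner Definition

Put
$$F^+=\{x:0<x_1<\dots<x_N<1\},\qquad F^-=\{x:1>x_1>\dots>x_N>0\},$$
and $F=F^+\cup F^-$. Let $D$ be the set of points of $(0,1)^N$ with distinct coordinates.

Ties are resolved as in [11], by a fixed linear order $\sigma$ on $I$. Suppose that $c$ is the only weight value nearest to $v$. Among the neurons of weight $c$, the $\sigma$-last wins if $v>c$ and the $\sigma$-first wins if $v<c$. For the finitely many remaining $v$, any fixed measurable choice of a nearest neuron is allowed. We write $\mathbb P_x$ for the law of the process started at $x$. Our constants will not depend on $\sigma$, so our bounds also hold for the minimum over orderings used in [11].

We recall why $F^+$ is absorbing. Let $x\in F^+$, let $w$ be the winner, and put $a_i=\varepsilon_nf(w,i)$. For $w\le i<N$ we have $a_i\ge a_{i+1}$ and $v\le x_{i+1}$, so the new weights satisfy
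$$x'_{i+1}-x'_i=(1-a_i)(x_{i+1}-x_i)+(a_i-a_{i+1})(x_{i+1}-v)>0.\tag{2}$$
The case $i<w$ is the mirror image, and the weights stay in $(0,1)$ since $a_i<1$. Reversing the labels shows that $F^-$ is absorbing too.

### 2.2. Proof of Self-Organization

To treat the endpoints of $[0,1]$ like weights, we add two dummy labels $\alpha,\omega$ with
$$x_\alpha=0,\qquad x_\omega=1,\qquad f(w,\alpha)=f(w,\omega)=0\quad(w\in I).$$
They are not neurons, and they never win or move.

**Lemma 1.** *Assume $(H_j)$ for some $j\ge0$. List $\alpha$, then the neurons in any order, then $\omega$. Divide the list into at least two consecutive clusters, not all singletons. Call a neuron* exposed *if it is first or last in its cluster. Then there are an exposed neuron $u$ and a cluster on which $f(u,\cdot)$ is not constant.*

**Proof.** If the cluster of $\alpha$ contains a neuron, its last member $u$ will do, since $f(u,u)=1$ and $f(u,\alpha)=0$. The cluster of $\omega$ is handled in the same way. Otherwise the remaining clusters partition $I$. Each contains an exposed neuron, and one of them contains two, say $w<w'$.

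Suppose the assertion fails. Given $i\in I$, take an exposed $u$ in the cluster of $i$. By the symmetry of $f$,
$$f(w,i)=f(w,u)=f(u,w)=f(u,w')=f(w',u)=f(w',i).$$
Now take $i=w-j$ if $w>j$, and $i=\min(N,w'+j)$ if $w\le j$. Since $N\ge2j+1$, exactly one of $|i-w|$ and $|i-w'|$ is at most $j$. Hence $f(w,i)\ne f(w',i)$, a contradiction. ∎

For $\eta>0$ let $K_\eta\subset D$ be the compact set of those $x$ for which $0,x_1,\dots,x_N,1$ are pairwise at least $\eta$ apart.

**Lemma 2.** *Assume $\operatorname{supp}P=[0,1]$ and $(H_j)$ for some $j\ge0$. There are $\eta,\delta_1>0$ such that $\mathbb P_x(X^N\in K_\eta)\ge\delta_1$ for all $x\in[0,1]^N$ and all $\sigma$.*

**Proof.** List $\alpha$, then the neurons by increasing weight (tied ones according to $\sigma$), then $\omega$. Of the $N+1$ gaps between successive weights, let $r_\eta(x)$ be the number that have length at least $\eta$. We always have $r_{1/(N+1)}(x)\ge1$. It is therefore enough to apply the following claim $N$ times.

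*Given $n$ and $\eta\in(0,1]$, there are $\eta',q>0$, independent of $x$ and $\sigma$, with this property: if $X^n=x$ and $r=r_\eta(x)\ge1$, then $r_{\eta'}(X^{n+1})\ge\min(r+1,N+1)$ with probability at least $q$.*

The $r$ long gaps divide the list into $r+1$ clusters. If $r\le N$, choose $u$ by Lemma 1. If $r=N+1$, choose any neuron $u$. In both cases $u$ borders a long gap, so it wins for every $v$ in an open interval $J\subset[0,1]$ of length $\eta/2$. Subdividing the clusters according to the value of $f(u,\cdot)$ gives at least $\min(r+2,N+2)$ groups.

Let $i,l$ lie in different groups, and put $a_i=\varepsilon_nf(u,i)$. After a stimulus $v\in J$ their weights differ by
$$(1-a_i)x_i-(1-a_l)x_l+(a_i-a_l)v.\tag{3}$$
If $a_i=a_l$, then $i$ and $l$ lie in different clusters, and (3) has modulus at least $(1-\varepsilon_n)\eta$. Otherwise (3) is affine in $v$ with slope of modulus at least $\varepsilon_ng$, where $g$ is the least positive difference among $0,\gamma_0,\dots,\gamma_{N-1}$.

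There are fewer than $M=(N+2)^2$ pairs. So, with $\ell=\eta/(6M)$, some open subinterval of $J$ of length $3\ell$ contains no zero of any of these functions. For $v$ in its middle third, weights from different groups end up at least
$$\eta'=\min\{(1-\varepsilon_n)\eta,\ \varepsilon_ng\ell\}$$
apart. When the new weights are read in increasing order, the group changes at least $\min(r+1,N+1)$ times. This gives the required gaps.

Finally, let $q$ be the infimum of $P$ over open subintervals of $[0,1]$ of length $\ell$. Each such interval contains a cell of a fixed finite partition into intervals of equal length less than $\ell/2$. Thus $q>0$. ∎

Now assume $\sum\varepsilon_n=\infty$. Let $X^n=x\in D$, choose $w\in I$, and present the stimulus $x_w$ at times $n,\dots,t-1$. The weight $x_w$ stays fixed, and $x_i-x_w$ is multiplied by
$$\lambda_i=\prod_{s=n}^{t-1}\bigl(1-\varepsilon_sf(w,i)\bigr)>0.$$
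In particular $w$ is the only nearest neuron throughout. If $f(w,i)>f(w,l)$, then
$$\lambda_i/\lambda_l\le\exp\Bigl(-\bigl(f(w,i)-f(w,l)\bigr)\sum_{s=n}^{t-1}\varepsilon_s\Bigr)\longrightarrow0\qquad(t\to\infty).$$
For large $t$ the weights therefore lie in $D$, and their order is given by the following rule.

> **Pivot at $w$.** Every other weight stays on its side of $x_w$. Of two weights on the same side, the one with the larger value of $f(w,\cdot)$ ends nearer to $x_w$. If the values are equal, the two keep their order.

**Lemma 3.** *Assume $\sum\varepsilon_n=\infty$ and $(H_j)$ for some $j\ge1$. From any $x\in D$, at any time, finitely many pivots lead into $F$.*

**Proof.** Take the least such $j\ge1$, so that $\gamma_1=\dots=\gamma_j>\gamma_{j+1}$. Both the pivot rule and $F$ are unchanged if we reverse the labels or reverse the order of the weights. We use these symmetries freely.

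Call an integer $b$ a *cut* if $x_i<x_l$ whenever $i\le b<l$. Call a neuron $w$ *well placed* if $x_i<x_w$ for all $i<w-j$, and $x_l>x_w$ for all $l>w+j$.

*Step 1. A pivot at a well placed neuron $w$ preserves all cuts, and makes $w+j$ and $w-j-1$ cuts.*

Suppose that $i<l$ and that the pivot reverses the inequality $x_i<x_l$. Both weights then lie on the same side of $x_w$, by symmetry above it, and $f(w,i)<f(w,l)\le\gamma_1$. Hence $|i-w|>|l-w|$ and $|i-w|>j$. As $i<l$, this forces $i<w-j$, which is impossible because $w$ is well placed and $x_i>x_w$. So cuts are preserved.

Next let $i\le w+j<l$, so that $x_l>x_w$. If $x_i\le x_w$, then $i$ stays below $l$. If $x_i>x_w$, then $i\ge w-j$, so $f(w,i)\ge\gamma_j>f(w,l)$ and $i$ ends below $l$. Thus $w+j$ becomes a cut. The assertion for $w-j-1$ follows by symmetry.

*Step 2. If $x_1$ or $x_N$ is the smallest or the largest weight, then $F$ can be reached.*

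By symmetry let $x_1$ be the smallest. We pivot at $1,2,\dots,N$ in turn, and check that each neuron is well placed when its turn comes. This is clear for $w=1$. For $w>1$, the preceding pivot made $w-1+j\ge w$ a cut, which gives the condition for $l>w+j$. The condition for $i<w-j$ is empty if $w\le j+1$. Otherwise it holds because the pivot at $w-1-j$ made $w-1$ a cut.

At the end, $j+1,\dots,N-1$ and $1,\dots,N-j-1$ are all cuts. Since $N-j-1\ge j$, the weights lie in $F^+$.

*Step 3. Induction on $N\ge2j+1$.*

Let $N=2j+1$. At least one of the two extreme weights does not belong to neuron $j+1$. By symmetry we may assume that the smallest weight belongs to a neuron $m\le j$. Pivot at $m,m+1,\dots,j$. As in Step 2, each of these is well placed in its turn. The last pivot makes $2j=N-1$ a cut, so $x_N$ is the largest weight and Step 2 applies.

Let $N>2j+1$. A pivot at $w<N$ rearranges the neurons $1,\dots,N-1$ just as if neuron $N$ were absent. By induction we can order them, say increasingly. The smallest weight is then $x_1$ or $x_N$, and Step 2 applies again. ∎

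**Theorem 1.** *Suppose that $\operatorname{supp}P=[0,1]$, that $\sum\varepsilon_n=\infty$, and that $(H_j)$ holds for some $j\ge1$ (if $N\le2$, then $j=0$ is allowed). There are $\delta>0$ and $T\in\mathbb N$ such that*
$$\mathbb P_x(X^T\in F)\ge\delta\qquad\text{for all }x\in[0,1]^N\text{ and all }\sigma.$$

**Proof.** Take $\eta$ and $\delta_1$ from Lemma 2. If $N\le2$, then $K_\eta\subset F$ and we are done.

Otherwise let $y\in K_\eta$. Lemma 3 gives stimuli that lead from $X^N=y$ into $F$ at some time $t_y$, with a single nearest neuron at each step. For this sequence of winners, the weights are continuous functions of $X^N$ and the stimuli. The requirements that each winner be the only nearest neuron, and that $X^{t_y}\in F$, are finitely many strict inequalities. They therefore remain true when $X^N$ ranges over a neighborhood $V_y$ of $y$ and each stimulus ranges over a small interval. The stimuli fall into these intervals with some probability $q_y>0$, independently of $X^N$.

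Cover $K_\eta$ by finitely many sets $V_y$. Since $F$ is absorbing, we may take $T=\max t_y$ and $\delta=\delta_1\min q_y$. ∎

The proof needs neither a diffuse $P$ nor monotone learning rates. For a constant rate, the Markov property gives $\mathbb P_x(X^{mT}\notin F)\le(1-\delta)^m$, so ordering is almost sure.

**Remark (the case $j=0$).** For $N\ge3$ the hypothesis on the neighborhood function is necessary. If $(H_j)$ fails for all $j\ge1$, then $\gamma_1=\dots=\gamma_m$ with $m=\lceil N/2\rceil$. Every neuron other than $m$ and $m+1$ is within distance $m$ of both, so exchanging these two labels preserves $f$. The image of $F^+$ under the exchange is then absorbing and disjoint from $F$. An example is $N=3$, $\gamma_1=\gamma_2=1/2$, which satisfies $(H_0)$. Thus Theorem 1 of [11] must be read with $j\ge1$ when $N\ge3$, and the theorem above covers every case in which its conclusion is true.

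## 3. Almost Sure Convergence

In this section $P$ is diffuse, that is, it has no atoms. We treat $F^+$; the case of $F^-$ follows by reversing the labels. Let $\Delta$ be the closure of $F^+$. Inequalities between vectors are understood coordinatewise. For $x\in\Delta$ put
$$w(x,v)=1+\#\{l\in\{1,\dots,N-1\}:x_l+x_{l+1}<2v\}.$$
For $x\in F^+$ this is the winner for all but finitely many $v$, whatever the tie-breaking rule. The mean differential equation is $\dot x=h(x)$, where
$$h_i(x)=\int_0^1f\bigl(w(x,v),i\bigr)\,(v-x_i)\,P(dv).\tag{4}$$
In the notation of [11], $h_i=S_i-R_ix_i$. We have $|h_i|\le1$. Since $P$ is diffuse, dominated convergence shows that $h$ is continuous on $\Delta$. Directly from the definition of $w$,
$$v>x_i\ \Rightarrow\ w(x,v)\ge i,\qquad v<x_i\ \Rightarrow\ w(x,v)\le i.\tag{5}$$

**Lemma 4.** *Let $P$ be diffuse and $x,y\in\Delta$.*

*(i) If $x\le y$ and $x_i=y_i$, then $h_i(x)\le h_i(y)$.*

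*(ii) If $i<l$ and $x_i=x_l$, then $h_i(x)\le h_l(x)$.*

*(iii) If $h(x)\ge0$, then $h$ has a zero $z\in\Delta$ with $z\ge x$. If $h(x)\le0$, it has one with $z\le x$.*

*(iv) If $\operatorname{supp}P=[0,1]$ and $(H_j)$ holds for some $j\ge0$, then every zero of $h$ in $\Delta$ lies in $F^+$.*

**Proof.** (i) We have $w(y,v)\le w(x,v)$. If $v>x_i$, both are at least $i$ by (5), so $f(w(x,v),i)\le f(w(y,v),i)$. If $v<x_i$, both are at most $i$ and this inequality is reversed. In either case the integrand of (4) for $x$ is at most that for $y$.

(ii) The difference $h_l(x)-h_i(x)$ is the integral of
$$\bigl(f(w(x,v),l)-f(w(x,v),i)\bigr)(v-x_i),\tag{6}$$
which is nonnegative by (5).

(iii) Suppose $h(x)\ge0$. Let $z$ maximize $z_1+\dots+z_N$ on the nonempty compact set $\{z\in\Delta:z\ge x,\ h(z)\ge0\}$. If $h(z)\ne0$, let $i$ be the largest index with $h_i(z)>0$. Then $z_i<1$ by (4), and $z_i<z_{i+1}$ by (ii) if $i<N$. A small increase of $z_i$ therefore stays in $\Delta$. It keeps $h_i$ positive, and by (i) it decreases no other component of $h$. This contradicts maximality. The second assertion is symmetric.

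(iv) Let $x\in\Delta\setminus F^+$. Divide the list $\alpha,1,\dots,N,\omega$ into clusters of equal weight. Lemma 1 gives an exposed neuron $u$ and two members of one cluster at which $f(u,\cdot)$ differs. Since $u$ is exposed, $w(x,v)=u$ on an interval of positive $P$-measure.

If the two members are neurons $i<l$, then (6) is positive almost everywhere on this interval, so $h_i(x)<h_l(x)$. Otherwise one is a dummy, and the other is a neuron $i$ with $x_i\in\{0,1\}$ and $f(u,i)>0$. The integrand of (4) then has constant sign and is nonzero almost everywhere on the interval, so $h_i(x)\ne0$. In both cases $h(x)\ne0$. ∎

**Lemma 5.** *Let $P$ be diffuse, $\sum\varepsilon_n=\infty$, $\sum\varepsilon_n^2<\infty$ and $X^0\in F^+$. Put $U=\limsup X^n$ and $L=\liminf X^n$, coordinatewise. Then almost surely $h(U)\ge0\ge h(L)$.*

**Proof.** Since $F^+$ is absorbing, $U,L\in\Delta$. Write (1) as
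$$X^{n+1}=X^n+\varepsilon_n\bigl(h(X^n)+\xi^n\bigr).$$
The $\xi^n$ are bounded martingale differences, so the partial sums of $\sum\varepsilon_n\xi^n$ form an $L^2$-bounded martingale and converge almost surely. Fix an outcome for which they do, and put $Y^n=X^n+\sum_{m\ge n}\varepsilon_m\xi^m$. Then
$$Y^n-X^n\to0,\qquad Y^{n+1}=Y^n+\varepsilon_nh(X^n).$$

Suppose $h_i(U)<0$. Then there are $c>0$ and $n_0$ such that
$$n\ge n_0\ \text{ and }\ Y_i^n>U_i-c\quad\Longrightarrow\quad h_i(X^n)<-c.\tag{7}$$
Indeed, otherwise a subsequence of $(X^n)$ would converge to a point $x\le U$ with $x_i=U_i$ and $h_i(x)\ge0$, contrary to Lemma 4(i). Enlarge $n_0$ so that $\varepsilon_n<c/2$ for $n\ge n_0$.

By (7) and $\sum\varepsilon_n=\infty$, we have $Y_i^n\le U_i-c$ for some $n\ge n_0$. From then on $Y_i^n$ can increase only from a value at most $U_i-c$, and only by less than $c/2$. So it never again exceeds $U_i-c/2$, which contradicts $\limsup Y_i^n=U_i$. Hence $h(U)\ge0$. Reversing the inequalities gives $h(L)\le0$. ∎

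**Theorem 2.** *Suppose that*

*(i) $\sum\varepsilon_n=\infty$ and $\sum\varepsilon_n^2<\infty$;*

*(ii) $P$ is diffuse and $\operatorname{supp}P=[0,1]$;*

*(iii) $(H_j)$ holds for some $j\ge0$;*

*(iv) $h$ has a unique zero $x^*$ in $F^+$.*

*Then $X^n\to x^*$ almost surely for every $X^0\in F^+$.*

**Proof.** By Lemmas 5 and 4(iii), almost surely $h$ has zeros $z,z'\in\Delta$ with $z\le L\le U\le z'$. By Lemma 4(iv) both lie in $F^+$, so both equal $x^*$. ∎

By the Markov property, a process started anywhere converges to $x^*$ almost surely on the event that it enters $F^+$. The proof also covers all $X^0\in\Delta$ when $\sigma$ is the natural order of $I$. In that case the winner is almost surely $w(X^n,v_n)$, and (2), with a weak inequality, keeps the weights in $\Delta$.

In [11] the stimuli are required to have a continuous density that is positive on $(0,1)$, and the case of discontinuous densities is left open. Theorem 2 settles that case, and that of diffuse singular laws, under full support and uniqueness of the equilibrium. Sufficient conditions for uniqueness, of log-concavity type, are given in [2]. We have not addressed how far they can be relaxed.
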